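# Optimal Delay of Tumor Growth in a Class of Models for Anti-Angiogenic Therapy

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks how long a given amount of angiogenic inhibitors can keep a growing tumor below a threshold volume. Growth is Gompertzian and the endothelial dynamics is general. We impose sign conditions that three standard models satisfy, and assume that the full dose can arrest growth below the threshold. For every amount, an optimal protocol shrinks the tumor at most once. For large amounts it holds the tumor exactly at the threshold, then shrinks it, and then lets it regrow untreated; the maximal time is then exactly affine in the amount. In the models of d'Onofrio and Gandolfi and of Ergun et al., therapy is one uninterrupted course. In the model of Hahnfeldt et al., under an explicit lower bound on the maximum dose rate, optimal controls have at most nine arcs. For suitable thresholds, small tumors and large amounts, they must contain a drug holiday.

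## 1 Introduction

Angiogenic inhibitors deprive a tumor of its blood supply. In the model of Hahnfeldt, Panigrahy, Folkman and Hlatky [2], and in its modifications [3, 4], no finite amount of inhibitors cures the disease. The tumor regrows after therapy, and what the treatment provides is time.

Most optimal control studies of these models minimize the tumor volume. Ledzewicz and Schättler [5] solved that problem for the model of [2], and the qualitative form of the solution persists in a family that includes the model of [4], see [6]. Fixed therapy horizons are studied analytically in [7] and numerically in [8].

The source of the present paper, [1], treats general endothelial dynamics by means of a differential operator $\mathcal L$. It sets aside as ill-posed the initial conditions from which the tumor cannot be reduced. For these it remarks that growth is delayed most by giving the full dose until the inhibitors run out.

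We ask which protocol really delays growth most, measuring the delay by the time at which the tumor exceeds a threshold. We know of no earlier solution of this problem for any of these models. The operator $\mathcal L$, which gives local information in [1], here determines the global shape of optimal trajectories (Theorems 1 and 2). The singular curve of [1] turns out to be one member of a family, whose members carry the singular arcs of the new problem (Theorems 3 and 4). Giving the full dose at once can be worse than optimal by an unbounded factor (Corollary 2).

The closest results concern drug-resistant tumors under chemotherapy [9, 10, 11]. In the models of [10, 11] it is best, in an idealized form, to wait until the tumor reaches the threshold and then keep it there. Our models have no resistance, and the drug acts on the second derivative of the volume. Holding reappears, but it is always followed by a regression, and waiting need not be optimal.

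Three ideas in the proofs are borrowed. Comparing planar trajectories by line integrals goes back to Miele [12]. Theorem 2 is a finite-time turnpike property in the sense of [13]. Its proof uses a local energy inequality of the kind found in [14].

## 2 Mathematical Models and the Delay Problem

As in [1], the tumor volume $p$ and the endothelial volume $q$ satisfy

$$\dot p=-\xi p\ln\frac pq,\qquad \dot q=-\mu q+\Delta(p,q)-Guq. \tag{1}$$

Here $\xi,G>0$, $\mu\ge0$, the smooth function $\Delta=S-I$ is stimulation minus inhibition, and the dose rate $u$ is measurable with values in $[0,a]$. Solutions are assumed to exist and remain positive for all $t\ge0$. Let $\mathcal L=q\,\partial_q-1$.

Fix a threshold $\hat p$ and an initial condition with $p_0<\hat p$ and $p_0\le q_0$. A trajectory is *feasible* if $p\le\hat p$ along it.

**[D]** Maximize $T$ over all feasible trajectories on $[0,T]$ that start at $(p_0,q_0)$ and satisfy $\int_0^Tu\,dt\le A$.

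The value is denoted by $T(A)$. Put $x=\ln p$, $x_0=\ln p_0$ and $\ell=\ln\hat p$. The dose rate that holds the system at the point $(p,p)$ is

$$h(x)=\frac1G\left(\frac{\Delta(p,p)}p-\mu\right),\qquad \hat h:=h(\ell).$$

We assume throughout:

**(H1)** There is $Q\ge\hat p$ such that $q\le Q$ along feasible trajectories from $(p_0,q_0)$, and $\mathcal L\Delta\le0\le\mathcal L^2\Delta$ for $p\le\hat p$, $q\le Q$.

**(H2)** $h'<0$ on $(-\infty,\ell]$, $\hat h>0$, and $h(x_0)<a$.

**(H3)** The trajectory for $u\equiv a$ reaches the diagonal $q=p$ before $p$ reaches $\hat p$.

Given (H1) and (H2), the full dose decreases $q$ until the diagonal is reached. Thus (H3) is automatic if $q_0<\hat p$.

| Model | $\Delta$ | $\mathcal L\Delta$ | $\mathcal L^2\Delta$ | Reference |
|---|---|---|---|---|
| (A) | $bp-dp^{2/3}q$ | $-bp$ | $bp$ | [2] |
| (B) | $bq-dp^{2/3}q$ | $0$ | $0$ | [3] |
| (C) | $bq^{2/3}-dq^{4/3}$ | $-\frac13(bq^{2/3}+dq^{4/3})$ | $\frac19\Delta$ | [4] |

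*Table 1: The three models, with $b>\mu$ and $d>0$.*

Let $(\bar p,\bar p)$ be the untreated equilibrium of the model. All three satisfy (H1) and (H2) if $\hat p,q_0<\bar p$ and $a>h(x_0)$. For (C) take $Q=\bar p$. For (A) and (B), the rate $v=\xi\ln(q/p)$ obeys $\dot v\le\xi(b-v)$ when $v\ge0$, which bounds $q$.

We choose the unit of dose so that $\xi G=1$. In the variables $z=(x,v)$, system (1) becomes

$$\dot x=v,\qquad \dot v=F(x,v)-u,\qquad F=\xi\left(\frac\Delta q-\mu-v\right). \tag{2}$$

Then $F(x,0)=h(x)$, and

$$F_v=\frac{\mathcal L\Delta}q-\xi,\qquad F_{vv}=\frac{\mathcal L^2\Delta}{\xi q},\qquad E:=F-vF_v=\frac{\Delta+\mathcal L\Delta\,\ln(p/q)-\mu q}{Gq}. \tag{3}$$

In the region of (H1), $F$ is therefore decreasing and convex in $v$. In particular,

$$F(x,v)\ge h(x)+vF_v(x,0),\qquad E(x,v)\le h(x). \tag{4}$$

An arc with $u=0$ is called *free*. Since $h>0$, feasible free arcs cross the axis $v=0$ only upward. A *boundary arc* is a time interval of positive length spent at $\hat z=(\ell,0)$, necessarily with $u=\hat h$.

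## 3 Global Properties of Optimal Solutions

Let $R=F-\hat h-vF_v(x,0)$. By (4), $R\ge h(x)-\hat h\ge0$. Integrating (2) gives

$$\int_{t'}^{t''}u\,dt=\hat h\,(t''-t')+\int_{t'}^{t''}R\,dt+\int_{x(t')}^{x(t'')}F_v(\eta,0)\,d\eta-v(t'')+v(t'). \tag{5}$$

**Lemma 1.** *There is a constant $C_0$ such that every feasible trajectory from $(p_0,q_0)$ satisfies*

$$\int_0^tu\,ds\ge\hat h\,t+\int_0^tR\,ds-C_0. \tag{6}$$

*Problem [D] has a solution, and every solution ends with $x(T)=\ell$.*

**Proof.** We have $F_v\le-\xi$ and $v\le\xi(\ln Q-x)$. Hence $\int_{x_0}^xF_v(\eta,0)\,d\eta-v$ is bounded below, and (5) gives (6). Thus $T(A)<\infty$.

A maximizing sequence of controls, extended by zero, has a weak-$*$ convergent subsequence. Since the system is affine in $u$, the trajectories converge uniformly, and the limit is optimal. A trajectory with $x(T)<\ell$ could be prolonged with $u=0$. ∎

For $c<\ell$, the free trajectory through $(c,0)$ consists of two graphs $W_-^c(x)\le0\le W_+^c(x)$ over $x\ge c$, which vanish only at $c$. If $W_-^c$ tends to $-\infty$ before $x=\ell$, we give it the value $-\infty$ from there on. Define the closed set

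$$K_c=\{(x,v):c\le x\le\ell,\ W^c_-(x)\le v\le W^c_+(x)\}.$$

**Lemma 2.** *Let a feasible trajectory from $(p_0,q_0)$ lie in $K_c$ at times $\alpha<\beta$ and outside $K_c$ in between, with $x<c$ at some intermediate time. Then a feasible free arc leads from $z(\alpha)$ to $z(\beta)$ in some time $\tau\ge0$, and*

$$\int_\alpha^\beta u\,dt>h(c)\,(\beta-\alpha-\tau).$$

**Proof.** Let $(\alpha',\beta')\subset(\alpha,\beta)$ be a component of $\{t:x(t)<c\}$. Outside $K_c$, $v$ cannot vanish while $x\ge c$. Hence $v<W^c_-(x)$ on $(\alpha,\alpha']$ and $v>W^c_+(x)$ on $[\beta',\beta)$. It follows that $z(\alpha)$ is on the lower graph and $z(\beta)$ is on the upper one. This gives the free arc.

We compare $\int(F-h(c))\,dt$ along the two paths. For $x>c$ the integrand equals $\rho\,dx$, where

$$\rho=\frac{F-h(c)}v,\qquad \rho_v=\frac{h(c)-E}{v^2}\ge0$$

by (4). The given path has the smaller $v$ where $dx<0$ and the larger $v$ where $dx>0$. Its contribution from $x>c$ is therefore at least the whole integral along the free arc. Since $x(\alpha')=x(\beta')$, (4) shows that its remaining part contributes at least $\int_{\alpha'}^{\beta'}(h(x)-h(c))\,dt>0$.

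Finally, $u=F-\dot v$ and the paths have the same endpoints. Thus $\int_\alpha^\beta(u-h(c))\,dt>-h(c)\tau$. ∎

**Theorem 1.** *Assume (H1)–(H3). For every $A$, each optimal trajectory has one of two forms:*

*(a) $p$ is nondecreasing on $[0,T]$.*

*(b) There are times $0\le t_1<t_2<T$ with $p(t_2)<p(t_1)$ such that $p$ is nondecreasing on $[0,t_1]$ and nonincreasing on $[t_1,t_2]$, while $\dot p>0$ and $u=0$ on $(t_2,T]$.*

*If $p(t)=\hat p$ for some $t<T$, then (b) holds.*

**Proof.** We first show:

$(*)$ If $x(s)<c<M:=\max_{[0,s]}x$, the trajectory does not meet $K_c$ after time $s$.

Since $v(0)\ge0$, the maximum is attained at the point $(M,0)\in K_c$. The system can be held there, because $0<h(M)\le h(x_0)<a$. If $(*)$ failed, Lemma 2 would apply to an interval $(\alpha,\beta)$ containing $s$. Replace this piece by the free arc, and spend the saved amount $D=\int_\alpha^\beta u\,dt$ on holding at $(M,0)$. The time gained is

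$$\frac D{h(M)}-(\beta-\alpha-\tau)\ge\frac D{h(c)}-(\beta-\alpha-\tau)>0.$$

This contradiction proves $(*)$. Since $K_c$ contains $[c,\ell]\times\{0\}$, we also obtain:

$(**)$ There are no times $s_1<s_2<s_3$ with $x(s_2)<\min\{x(s_1),x(s_3)\}$ and $v(s_3)=0$.

Suppose (a) fails, so that $v(t^*)<0$ for some $t^*<T$. Let $t_2$ minimize $x$ on $[t^*,T]$ and let $t_1$ maximize $x$ on $[0,t_2]$. Then $t_1<t_2<T$, $v(t_1)=v(t_2)=0$, and $m:=x(t_2)<x(t_1)$.

A decrease within $[0,t_1]$ would contradict $(**)$ with $s_3=t_1$. If $x(s)<x(s')$ with $t_1\le s<s'\le t_2$, a maximum point of $x$ on $[s,t_2]$ would serve as $s_3$. This proves the two monotonicity claims.

By $(**)$ again, $x\equiv m$ on some interval $[t_2,t_3]$, and $v>0$ afterwards. We have $t_3=t_2$, since holding at $z(t_1)$ is cheaper than holding at $z(t_2)$. Letting $c\downarrow m$ in $(*)$ gives $v\ge W_+^m(x)$ on $(t_2,T]$.

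On the other hand, $dv/dx\le F/v$ on this interval. After any time $s>t_2$, the trajectory thus lies on or below the free trajectory through $z(s)$. Letting $s\downarrow t_2$ gives $v\le W^m_+(x)$. Equality holds, so $u=0$, and (b) follows.

For the last claim, suppose (a) holds and the threshold is reached before $T$. Then the trajectory ends with a boundary arc. Starting at $\hat z$, apply $u=a$ for a short time $\theta$ and then $u=0$. For $t\ge\theta$ of order $\theta$,

$$x(t)-\ell=\tfrac12\hat ht^2-a\theta\left(t-\tfrac12\theta\right)+O(\theta^3).$$

The tumor therefore returns to the threshold at time

$$\frac{a\theta}{\hat h}\left(1+\sqrt{1-\hat h/a}\right)+O(\theta^2). \tag{7}$$

On the boundary arc the same amount lasts only $a\theta/\hat h$. Hence the end of the trajectory could be improved. ∎

Thus repeated cycles of regression and regrowth are never optimal.

## 4 Analysis of the Boundary Arc

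Define the *gain* of a trajectory on $[0,t]$ as $t-\hat h^{-1}\int_0^tu\,ds$. Let $\tau_{\rm in}$ be the supremum of the gains of feasible trajectories from $(p_0,q_0)$ to $\hat z$. Let $\tau_{\rm out}$ be the supremum for feasible trajectories starting at $\hat z$. By (7), $\tau_{\rm out}>0$.

**Theorem 2.** *Assume (H1)–(H3). There are constants $A_0$ and $C_1$ such that, for all $A\ge A_0$,*

$$T(A)=\frac A{\hat h}+\tau_{\rm in}+\tau_{\rm out}. \tag{8}$$

*For these $A$, every optimal trajectory has exactly one boundary arc and spends time at most $C_1$ off it. The boundary arc is followed by one regression and then by untreated regrowth.*

**Proof.** Below, $C$ denotes constants independent of $A$.

*Step 1: the point $\hat z$ can be reached.* The untreated trajectory reaches $x=\ell$ with $v>0$ at some time $T_0$. For $\theta\in[0,T_0]$, apply $u=0$ until time $\theta$ and $u=a$ afterwards. After the switch, $\dot v\le h(x_0)-a<0$ as long as $v\ge0$ and $x\le\ell$.

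So the trajectory reaches $v=0$ with $x<\ell$, or reaches $x=\ell$ with $v>0$, or reaches $\hat z$. The first two cases are open conditions on $\theta$. They hold for $\theta=0$, by (H3), and for $\theta=T_0$, respectively. Hence the third case occurs for some $\theta$.

Holding at $\hat z$ now gives $T(A)\ge A/\hat h-C$ for large $A$. By (6), optimal trajectories satisfy

$$\int_0^TR\,dt\le C. \tag{9}$$

*Step 2: a trajectory that stays near the threshold lies on it.* Put $y=\ell-x$. We claim that there is $\delta>0$ with the following property. If an optimal trajectory has $y\le\delta$ on $[s-3,s+3]\subset[0,T]$, then $y=0$ on $[s-1,s+1]$.

Near $\hat z$ we have $\gamma\le F\le a-\gamma$ for some $\gamma>0$. The full-dose trajectory $\Pi$ through $\hat z$ has an upper and a lower branch in $x\le\ell$, and $v^2\le2ay$ between them.

For $|t-s|\le2$, the point $z(t)$ lies on or between these branches. Indeed, suppose it lies above the upper one. Comparison with a full-dose trajectory slightly outside $\Pi$ shows that $x$ then crosses $\ell$ within time $O(\sqrt\delta)<1$, which is impossible. The lower branch is treated in reversed time. Since $R=h(x)-\hat h+O(v^2)$ and $h'(\ell)<0$, we get $y/C\le R\le Cy$ between the branches.

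From a point between the branches, follow the free trajectory until it meets the upper branch, and then follow $\Pi$ to $\hat z$. All accelerations have absolute value between $\gamma$ and $a$. If the starting point has depth $y$, this path takes time $O(\sqrt y)$ and stays at depth $O(y)$. It therefore has $\int R\,dt=O(y^{3/2})$. In reversed time, the same construction leads from $\hat z$ to the point.

For $1\le\sigma\le2$, replace the trajectory on $[s-\sigma,s+\sigma]$ by two such paths with a boundary arc between them. The endpoints and the duration are unchanged. The replacement cannot save inhibitors, since a saving could be used to prolong its boundary arc. By (5),

$$J(\sigma):=\int_{s-\sigma}^{s+\sigma}y\,dt\le C\big(y(s-\sigma)+y(s+\sigma)\big)^{3/2}=C\,J'(\sigma)^{3/2},$$

with $C$ independent of small $\delta$. If $J(1)>0$, then $(J^{1/3})'\ge\frac13C^{-2/3}$ on $[1,2]$, so $J(2)\ge1/(27C^2)$. But $J(2)\le4\delta$. For small $\delta$ this forces $J(1)=0$.

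*Step 3: conclusion.* By (9), the time spent in $\{y>\delta\}$ is bounded. By Theorem 1, the set $\{t:y(t)\le\delta\}$ has at most two components. By Step 2, the time with $y>0$ in each of them is at most $6$. The total time off the threshold is thus at most a constant $C_1$.

For large $A$ there is consequently a boundary arc, and Theorem 1 gives the stated form. All inhibitors are used, since otherwise this arc could be prolonged.

Take $A_0\ge aC_1$ large, and let $A'>A\ge A_0$. Prolonging a boundary arc gives $T(A')\ge T(A)+(A'-A)/\hat h$. An optimal boundary arc for $A'$ consumes at least $A'-aC_1\ge A'-A$, and shortening it gives the reverse inequality. Hence $T(A)-A/\hat h$ is constant for $A\ge A_0$.

This constant is at most $\tau_{\rm in}+\tau_{\rm out}$, because optimal trajectories pass through $\hat z$. It is at least this sum, because for large $A$ any given trajectories to and from $\hat z$ can be joined by a boundary arc. ∎

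**Remark.** The condition on $\mathcal L^2\Delta$ cannot simply be dropped. Consider a small cycle formed by an arc of $\Pi$ and a free arc, with $\max|v|=\varepsilon$. To leading order both arcs have constant acceleration. The time averages of $v^2$ and $y$ are then $\varepsilon^2/3$ and $\varepsilon^2\Gamma/6$, where $\Gamma=(2a-\hat h)/(\hat h(a-\hat h))$. By (5), the mean dose rate is

$$\hat h+\frac{\varepsilon^2}6\left(\frac{\mathcal L^2\Delta(\hat p,\hat p)}{\xi\hat p}+\Gamma\,|h'(\ell)|\right)+o(\varepsilon^2).$$

If the bracket is negative, cycling is cheaper than holding, and no boundary arc is optimal.

## 5 Analysis of Singular Controls

We use the Maximum Principle with state constraints and free terminal time [15, §5.2], [16]. For an optimal trajectory it provides constants $\kappa,\lambda\ge0$ and a measure $\nu\ge0$ on the set of *contact times* $\{t:x(t)=\ell\}$, not all zero, with the following property. If

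$$\dot\psi=-\chi-\psi F_v,\qquad \psi(T)=0,\qquad \chi(t)=\int_t^T\psi F_x\,ds+\nu([t,T]),$$

then for almost every $t$ the control minimizes $\lambda u+\chi v+\psi(F-u)$ over $[0,a]$, and the minimum equals $\kappa$.

Thus $u=0$ where $\psi<\lambda$, and $u=a$ where $\psi>\lambda$. Put $N=FF_{vv}-E_x$. Eliminating $\chi$ gives

$$v\dot\psi=\psi E-\kappa-a(\psi-\lambda)^+, \tag{10}$$

$$\ddot\psi+F_v\dot\psi=\psi\,(uF_{vv}-N)+\nu. \tag{11}$$

Equation (10) holds everywhere for the one-sided derivatives, and (11) holds in the sense of measures. In particular, $\dot\psi$ can jump only upward. On an interval without interior contact times, $\psi$ solves a homogeneous linear equation. There it either has simple zeros or vanishes identically.

**Lemma 3.** *We have $\psi\ge0$ and $\lambda>0$.*

**Proof.** Let $t'<t''$ be the endpoints of a component of $\{\psi<0\}$. The arc between them is free, so it has no interior contact times. Hence $\psi(t'')=0$ and $\dot\psi(t''-)>0$, and (10) gives $v(t'')\le0$. Since the arc is free, $v<0$ on $[t',t'')$. Therefore $t'>0$, $\psi(t')=0$ and $\dot\psi(t'+)<0$. This contradicts (10) at $t'$.

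Suppose $\lambda=0$. By Theorem 1, the set $\{t:x(t)<\ell\}$ has at most two components. In the interior of each, either $\psi\equiv0$, or $\psi>0$ and $u\equiv a$. In the latter case $p$ decreases somewhere in the component; for the first component this follows from (H2) and (H3). Theorem 1 then gives $u=0$ near its right end, a contradiction.

On a boundary arc, $0<u<a$ also forces $\psi=0$. Thus $\psi\equiv0$, which implies $\nu=0$ and $\kappa=0$. This is excluded. ∎

We normalize $\lambda=1$. A *singular arc* is an interval on which $\psi\equiv1$ and $x<\ell$. Therapy is *uninterrupted* if $\{t:u(t)>0\}$ is an interval up to a null set.

**Theorem 3.** *Assume (H1)–(H3). The singular arcs of an optimal trajectory lie on the curve*

$$\Delta+\mathcal L\Delta\,\ln\frac pq-(\mu+G\kappa)\,q=0, \tag{12}$$

*and $uF_{vv}=N$ on them. If there is a boundary arc, then $\kappa=\hat h$. If $N>0$ along the trajectory, then therapy is uninterrupted.*

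**Proof.** At almost every time with $\psi=1$ and $x<\ell$ we have $\dot\psi=\ddot\psi=0$. There (10) and (11) give $E=\kappa$ and $uF_{vv}=N$. By (3), $E=\kappa$ is equation (12). On a boundary arc $\psi\equiv1$, and (10) gives $\kappa=\hat h$.

Suppose $\psi<1$ on an interval and $\psi=1$ at both ends. The interval has no interior contact times, so the minimum of $\psi$ is positive by Lemma 3. At the minimum, (11) gives $N\le0$. If $N>0$, the set $\{\psi\ge1\}$ is therefore an interval, and $u>0$ almost everywhere on it. ∎

For $\kappa=0$, (12) is the singular curve (33) of [1]. We now turn to the three models, with $\hat p,q_0<\bar p$ and (H1)–(H3) in force. We write **0**, **a**, **s** and **h** for free, full-dose, singular and boundary arcs. In a concatenation described as "at most", some arcs may be absent.

**(B)** Here $F_{vv}=0$ and $N=-h'>0$. Therapy is uninterrupted, and the times with $\psi=1$ and $x<\ell$ form a null set. Optimal controls are at most **0aha0**.

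**(C)** Since $\Delta$ depends only on $q$, a direct computation gives

$$N=\left(\frac\Delta q-\mu\right)\frac{\mathcal L^2\Delta}q-\xi\,\frac{\mathcal L\Delta}q.$$

This is positive for $q\le\bar p$, so therapy is again uninterrupted.

**(A)** Put $r=p/q=e^{-v/\xi}$, $P=dp^{2/3}$ and $k=G\kappa$. Note that $P<b-\mu$. We have

$$GF=br-\mu-P+\xi\ln r,\qquad GE=br(1-\ln r)-\mu-P.$$

The feedback $u_s=N/F_{vv}$ is given by

$$Gu_s(p,r)=br-\mu-P+\xi\ln r+\frac{2\xi P}{3br}. \tag{13}$$

For $r\ge1$ it is positive and increasing in $r$.

Where $h>\kappa$, the curve (12) has a growth branch $r_-(p)<1$, increasing in $p$, and a regression branch $r_+(p)>1$, decreasing in $p$. On both branches $Gu_s=U(r)$, where

$$U(r)=k+\left(br+\frac\xi3\right)\ln r+\frac{2\xi}3\left(1-\frac{\mu+k}{br}\right). \tag{14}$$

For $k=0$ this is formula (43) of [1].

The function $U$ tends to $-\infty$ as $r\to0$ and increases for $r\ge1$. It is first concave and then convex, since

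$$r^3U''=br^2-\frac{\xi r}3-\frac{4\xi(\mu+k)}{3b}.$$

Hence $\{U\le0\}$ has at most two components, and the first of them begins at $r=0$.

**Theorem 4.** *Consider model (A) with $\hat p<\bar p$, (H3), and $Ga\ge b+\frac23\xi$. For every $A$, optimal controls are at most* **a0s0shsa0**.

**Proof.** Let $t_e$ be the smallest time after which $u=0$ almost everywhere. We may assume $t_e>0$, so that $\psi(t_e)=1$. In case (b) of Theorem 1 we have $t_e\le t_2$. Call a component $(t',t'')$ of $\{\psi<1\}$ a *holiday* if $\psi(t')=\psi(t'')=1$ and $t''\le t_e$.

*Step 1: there are at most two holidays.* By the proof of Theorem 3, a holiday contains a time with $u_s\le0$. By (13), $v>0$ at that time. Theorem 1 then gives $v\ge0$ on $[0,t']$, and so $v>0$ on $(t',t'']$.

If $v(t')=0$, then (10) gives $\kappa=h(x(t'))$. By (4), $E<\kappa$ at $t''$, and so $\dot\psi(t''-)<0$, which is impossible. Thus $v>0$ on $[t',t'']$.

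On this interval $\phi=\psi-1$ solves $v\dot\phi=E\phi+E-\kappa$. It vanishes at the ends and is negative inside. Using an integrating factor, we find times $s<s'$ in the holiday with $E<\kappa$ at $s$ and $E>\kappa$ at $s'$.

Write the growth branch as $v=V(x)$. It is defined for $x\le x(s')$, because $h(x(s'))>\kappa$. The function $w=v-V(x)$ satisfies $w(s)>0>w(s')$. Differentiating $E(x,V(x))=\kappa$ gives $F-VV'=u_s$ on the branch. Hence

$$\dot w=\omega(t)\,w+\frac{U(r_-(p))}G-u \tag{15}$$

on $[0,s']$, with $\omega$ bounded. So $U(r_-(p))<0$ at some time in $(s,s')$. Mark one such time in each holiday.

Between two marked times, $w$ passes from a negative to a positive value. By (15), $U(r_-(p))>0$ somewhere in between. Since $r_-(p)$ is nondecreasing during growth, the marked times belong to different components of $\{U\le0\}$.

There are thus at most two holidays. If there are two, the first belongs to the first component. Any singular arc before it then has $u=U/G\le0$, so no drug is given on it.

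*Step 2: a full-dose arc that is not initial ends the therapy.* Consider a component of $\{\psi>1\}$ with $\psi=1$ at both ends, and let $\psi$ be maximal on it at $t_m$. Since $\dot\psi$ jumps only upward, $\dot\psi(t_m\pm)=0$. At $t_m$, equations (10) and (11) give

$$E>0,\qquad E-\kappa=(\psi-1)(a-E)>0,\qquad u_s\ge a.$$

Here we used $E\le h<b/G<a$.

The inequality $E>0$ gives $P<br(1-\ln r)$. By (13), $Gu_s<br+\frac13\xi\ln r+\frac23\xi$. If $r\le1$, the right side is at most $Ga$, a contradiction. Hence $1<r<r_+(p)$ at $t_m$, and therefore $U(r_+(p))>Ga$.

The tumor is shrinking at $t_m$, so $p$ is nonincreasing until $t_e$, and this last inequality persists. Thus $\psi=1$ holds only on a null set of $[t_m,t_e]$. By Step 1 there is no holiday there. Consequently $u=a$ from the start of the component until $t_e$.

*Step 3: the concatenation.* Let $t_i$ be the first time with $\psi=1$. Let $t_a$ be the infimum of the left endpoints of the components in Step 2, or $t_e$ if there are none. The control is constant, $0$ or $a$, on $[0,t_i)$. It equals $a$ on $(t_a,t_e)$ and $0$ after $t_e$.

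On $[t_i,t_a]$ we have $\psi=1$ outside the holidays. There is at most one boundary arc, and it comes after the holidays. If there are two holidays, then $u=0$ from $t_i$ to the end of the first. This gives the stated concatenation. ∎

Unlike models (B) and (C), model (A) can require an interruption.

**Corollary 1.** *In the setting of Theorem 4, let $A\ge A_0$, so that $k=b-\mu-d\hat p^{2/3}$. Let $r_0\in(0,1)$ solve $br(1-\ln r)=\mu+k$.*

*(i) If $U>0$ on $[r_0,1]$, then therapy is uninterrupted.*

*(ii) Suppose $U(r_0)>0$ and $U<0$ somewhere in $(r_0,1)$. If $p_0=q_0$ is sufficiently small and $A\ge A_0(p_0)$, then every optimal control begins with* **0s0sh**, *with all five arcs present.*

**Proof.** The branch $r_-(p)$ increases from $r_0$ to $1$ as $p$ runs from $0$ to $\hat p$. In case (i) there is no holiday by Step 1 above, and the singular control is positive.

In case (ii), there is no full-dose arc before the boundary arc. Such an arc would cause a regression, by Step 2 or because $v(0)=0$, contrary to Theorem 1. Thus $0\le\psi\le1$ until the boundary arc. Equation (10) gives $\psi(0)=\hat h/h(x_0)<1$, so the first arc is free.

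By (13), $U(r_0)=br_0-\mu+\xi\ln r_0$, and this is positive. Choose $r'<r_0$ and $p_1>0$ such that, for $p\le p_1$, we have $U(r_-(p))>0$ and $F\ge\gamma>0$ whenever $r\ge r'$.

Suppose no drug is given until $p=p_1$. After a time bounded independently of $p_0$, we then have $r\le r'$, and so

$$GE\le br'(1-\ln r')-\mu<k.$$

Since $0<v\le b$ and $\kappa>0$, (10) gives $\dot\psi\le-\gamma'$ with $\gamma'>0$ independent of $p_0$. This can last for a time of at most $1/\gamma'$. But reaching $p_1$ takes at least $b^{-1}\ln(p_1/p_0)$. For small $p_0$, drug is therefore given on a singular arc with $p<p_1$.

Later $p$ crosses a range in which $U(r_-(p))<0$, and there $u=0$. A second singular arc follows, because a free arc cannot reach $\hat z$. ∎

Both cases occur for the parameters used in [1]: $\xi=0.084$, $b=5.85$, $d=0.00873$, $G=0.15$, $\mu=0.02$, $a=75$. Here $\bar p\approx17{,}258$.

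- For $\hat p=8000$ we have $k=2.338$ and $r_0>0.13$. On $[r_0,1]$, $U\ge k+(br+\xi)\ln r\ge k-b/e+\xi\ln0.13>0$. Case (i) applies.
- For $\hat p=22^3=10{,}648$ we have $k\approx1.605$ and $0.07<r_0<1/e$. Then $U(r_0)>0.16$ and $U(1/e)<-0.56$. Case (ii) applies.

We finally return to the protocol suggested in [1].

**Corollary 2.** *Consider model (A) with $Ga\ge b$, and fix $p_0\le q_0<\bar p$ and $A>0$. As $\hat p\uparrow\bar p$, the optimal time satisfies*

$$T(A)\ge\frac{G\,(A-o(1))}{d\,(\bar p^{2/3}-\hat p^{2/3})}.$$

*Giving the full dose until the inhibitors run out achieves only a time $O\big(|\ln(\bar p-\hat p)|\big)$.*

**Proof.** The untreated equilibrium attracts all positive solutions [3]. The convergence is exponential, since $F_x<0$ and $F_v<0$ there. This proves the second claim.

For the first, use the protocol from Step 1 of Theorem 2, with switching time $\theta$. The full dose decreases $q$, so $q(\theta)\ge\hat p$. Along the untreated trajectory $q<\bar p$ at all times, because $bp<(\mu+dp^{2/3})\bar p$ for $0<p<\bar p$. Hence $\theta\to\infty$ and $v(\theta)\to0$ as $\hat p\uparrow\bar p$.

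The full-dose arc lasts at most $v(\theta)/(a-h(x_0))$, so it consumes an amount $o(1)$. Spending the rest on a boundary arc gives the bound. ∎

The corollary makes no distinction between initial conditions that are well-posed and ill-posed in the sense of [1].

## 6 Conclusion

Under (H1)–(H3), optimal delay of tumor growth involves at most one regression. With enough inhibitors this regression comes at the end of therapy, after a phase of holding at the threshold, and each further unit of drug buys exactly $1/\hat h$ units of time. Models (A) and (C), whose solutions have the same qualitative form when the volume is minimized, differ here: only (A) can require a drug holiday.

We have not proved uniqueness, computed the switching times, or shown that all nine arcs of Theorem 4 can occur together. Pharmacokinetics is not included, and the objective assigns no cost to tumor burden below the threshold.
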